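# Convergence of radial kernel densities and rectifiability, without Wiener's condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel estimators of the density of a $d$-dimensional measure are pointwise consistent on rectifiable sets. We ask whether a well chosen radial kernel can keep them consistent on a fractal. We prove that, at almost every point where the lower and upper $d$-densities of a finite measure are positive and finite, convergence for a single non-zero integrable radial kernel forces $d$ to be an integer and an approximate tangent plane to exist. The kernel may change sign and depend on the point, and no Tauberian condition is imposed. For integer $d$, and continuous kernels that are Hölder at the origin and decay fast enough, we determine exactly when the density bounds can be traded for a non-zero limit. Finally, for Ahlfors regular measures, a square function estimate for any one non-zero integrable radial kernel implies uniform rectifiability.

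## 1. Context

The varifold estimator of the poster [1], analysed in detail by Boricaud and Buet [4], weights each sample point by the inverse of a kernel density. Its sampling error is controlled through Ahlfors regularity, which the Koch snowflake and the four-corner Cantor set also satisfy, and the kernel is almost arbitrary. The consistency of the density estimator is displayed in the Ahlfors regular framework in [1, Theorem 1], while [4] proves it for rectifiable measures. We investigate whether the freedom left in the kernel can bridge the two settings.

## 2. Question

Fix a real number $0<d\le n$. Balls are open. Given:

- a Radon measure $\mu$ in $\mathbb R^n$,
- a radial profile $\eta:[0,\infty)\to\mathbb R$,

we set
$$T_\eta\mu(x,\delta)=\int\eta\Big(\frac{|x-y|}{\delta}\Big)d\mu(y),\qquad \vartheta_\delta(x)=\frac{T_\eta\mu(x,\delta)}{\delta^d},\qquad D(x,r)=\frac{\mu(B(x,r))}{r^d}.$$
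The density $\theta_\delta$ of [1] is $\vartheta_\delta/c_\eta$, for a normalising constant $c_\eta$.

**Problem:** Can $\eta$ be tuned to an unrectifiable measure so that $\vartheta_\delta$ converges almost everywhere as $\delta\to0$?

The theorems of Marstrand [13] and Preiss [15] exclude $\eta=\mathbf 1_{[0,1)}$. Other kernels can, however, erase the oscillations of $D$.

**Example 1.** Let $d=1$, let $\mu$ be the natural measure on the four-corner Cantor set, and let $\eta(s)=\min(3,(s^{-1}-1)_+)$. This kernel is Lipschitz, non-increasing and supported in $[0,1]$, and
$$\vartheta_\delta(x)=\int_1^4D(x,\delta/t)\,\frac{dt}{t}.$$
At a corner $x$ of any square of the construction, $D(x,\cdot)$ has no limit, but $D(x,r)=D(x,r/4)$ for small $r$. Hence $\vartheta_\delta(x)$ is eventually constant at a dense set of points.

## 3. Main results

**Definition 1** (Kernels). A *kernel* is a Borel function $\eta:[0,\infty)\to\mathbb R$ with $0<\int_0^\infty|\eta(s)|s^{d-1}ds<\infty$. It is *regular* if it is continuous and, for some $a>0$ and $p>d$,
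$$|\eta(s)-\eta(0)|\le Cs^a,\qquad|\eta(s)|\le C(1+s)^{-p}.$$
We put $m_0=\eta(0)$, and $m_k=k\int_0^\infty\eta(s)s^{k-1}ds$ for $k>0$ whenever the integral converges. For an integer $k$, $\omega_km_k$ is the integral of $\eta(|\cdot|)$ over a $k$-plane through the origin, where $\omega_k$ is the volume of the unit $k$-ball.

**Definition 2** (Density profile and tangent points). The *density profile* at $x$ is $f_x(t)=f^\mu_x(t)=D(x,e^t)$. Its lower and upper limits at $-\infty$ are denoted by $D_*(x)$ and $D^*(x)$.

Let $\mu_{x,r}(A)=\mu(x+rA)$. For integer $d$, $\mathcal R(\mu)$ is the set of points where $r^{-d}\mu_{x,r}$ weak-\* converges, as $r\to0$, to $\theta\mathcal H^d_{|P}$ for some $d$-plane $P$ and some $\theta>0$. For non-integer $d$, $\mathcal R(\mu)=\emptyset$.

**Theorem 1.** *Let $\mu$ be a finite Radon measure. For $\mu$-a.e. $x$ such that $0<D_*(x)\le D^*(x)<\infty$, the following are equivalent:*

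1. *for some kernel $\eta$, $\vartheta_\delta(x)$ has a finite limit as $\delta\to0$;*
2. *for some non-zero $h\in L^1(\mathbb R,\mathbb C)$, $h*f_x(t)$ has a limit as $t\to-\infty$;*
3. *$d$ is an integer and $x\in\mathcal R(\mu)$.*

In (1), the integral converges absolutely for almost every $\delta$ (Lemma 1), and the limit is taken along those $\delta$. The exceptional null set does not depend on $\eta$ or $h$. Taking $\hat h$ supported in a short interval, we see that at almost every such point without a tangent plane, the density profile keeps oscillating in every band of frequencies.

Without density bounds, a signed kernel could hide a large mass by cancellation. The next result shows that it is enough to rule this out on planes.

**Theorem 2.** *Let $\eta$ be a regular kernel such that*
$$m_k\neq0\quad\text{for every integer }0\le k\le d.\tag{P}$$
*Then, for every finite Radon measure $\mu$ and $\mu$-a.e. $x$, $\vartheta_\delta(x)$ has a finite non-zero limit if and only if $x\in\mathcal R(\mu)$. If $d$ is an integer, this conclusion fails for every regular kernel violating (P).*

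**Definition 3** (Ahlfors regularity and uniform rectifiability). A measure $\mu\ne0$ with support $S$ is *$d$-Ahlfors regular* if, for $x\in S$, we have $D(x,r)\le C_0$ for all $r$ and $D(x,r)\ge1/C_0$ for $r<\operatorname{diam}S$.

It is *uniformly rectifiable* if moreover $d$ is an integer and a fixed proportion of the mass of each such ball $B(x,r)$, $r<\operatorname{diam}S$, lies in the image of a $d$-ball of radius $r$ under a map with a fixed Lipschitz constant.

A function $F\ge0$ on $S\times(0,\infty)$ is *Carleson* if
$$\int_0^R\int_{B(z,R)}F(x,r)\,d\mu(x)\frac{dr}r\le CR^d\qquad(z\in S,\ R<\operatorname{diam}S).$$

**Theorem 3.** *Let $0<d<n$, let $\mu$ be $d$-Ahlfors regular and let $\eta$ be any kernel. If $|\vartheta_r(x)|^2$ is Carleson, then $d$ is an integer, $m_d=0$ and $\mu$ is uniformly rectifiable. The converse holds when $\eta$ is Lipschitz and supported in $[0,1]$.*

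If $\eta$ is a kernel, then $\eta(s)-2^{-d}\eta(s/2)$ is a kernel with $m_d=0$. Theorem 3 thus applies to $\vartheta_r-\vartheta_{2r}$ for every $\eta$.

**Earlier work.** When $f_x$ is bounded and $\int_0^\infty\eta(s)s^{d-1+i\xi}ds$ never vanishes for $\xi\in\mathbb R$, Wiener's Tauberian theorem reduces the problem to the case of balls. Example 1 shows that no such pointwise reduction exists in general.

The closest results are those of Chousionis, Garnett, Le and Tolsa [5] and of Tolsa and Toro [18]. The characterisation in Theorem 3 is obtained in [5] for differences of ball densities, and for differences and scale derivatives of the profiles $e^{-s^{2N}}$ and $(1+s^2)^{-b}$. As in De Lellis' treatment of the Gaussian [7], the return to balls uses a completeness property of those profiles. The article [18] gives the pointwise counterpart for $D(x,r)-D(x,2r)$.

More recently, Le [11] composes the density with monotone functions, and Pigati [14] simplifies Preiss' proof using Gaussian averages. General kernels appear in [8], for a distance function evaluated away from the support. Averaging over an unbounded range of scales does give convergence on many fractals [3]. We are not aware of a previous treatment of arbitrary radial kernels evaluated on the support.

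**Method.** We compare the profiles at different points of a blow-up. Suitable combinations of them decay exponentially at large scales, and such a function cannot be annihilated by any non-zero convolution. An analyticity argument, whose idea is due to Kirchheim and Preiss [10], then shows that the blow-up is uniform. The passage from uniform blow-ups to rectifiability is Preiss' theory, which we quote.

## 4. Preliminary notions

We use the following published results.

**(A)** [2, Theorem 2.83] For integer $d$, $\mu$ is $d$-rectifiable if and only if $\mu$-a.e. point belongs to $\mathcal R(\mu)$.

**(B)** [18, Theorem 1.1], based on [15]. If $d$ is an integer and, for $\mu$-a.e. $x$, $0<D_*(x)\le D^*(x)<\infty$ and $D(x,r)-D(x,2r)\to0$, then $\mu$ is $d$-rectifiable.

**(C)** [6, 17], see [5, Theorem 2.3]. Let $d<n$ be an integer and $\mu$ be $d$-Ahlfors regular. Call $(x,r)$ *$\varepsilon$-good* if, for some $c\in[1/C_0,C_0]$,
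$$|\mu(B(y,s))-cs^d|\le\varepsilon r^d\qquad\text{for all }y\in S\cap B(x,r),\ 0<s\le r.$$
If, for every $\varepsilon>0$, the indicator of the pairs that are not $\varepsilon$-good is Carleson, then $\mu$ is uniformly rectifiable.

**(D)** [16], in the continuous form of [5, Theorem 2.1]. Let
$$\alpha(x,r)=r^{-d-1}\inf_{c,L}\ \sup_g\Big|\int g\,d(\mu-c\mathcal H^d_{|L})\Big|,$$
where $c\ge0$, $L$ is an affine $d$-plane, and $g$ is $1$-Lipschitz and vanishes outside $B(x,r)$. If $\mu$ is uniformly rectifiable, then $\alpha^2$ is Carleson.

**(E)** Wiener's lemma [9, Chapter VIII]. If $h\in L^1(\mathbb R)$ and $\hat h$ does not vanish on a compact interval $I$, there is $w\in L^1(\mathbb R)$ with $\hat w\hat h=1$ on $I$.

**Lemma 1.** *Let $\eta$ be a kernel and $h_\eta(t)=e^{-dt}\eta(e^{-t})$, so that $h_\eta\in L^1\setminus\{0\}$ and $\int h_\eta=m_d/d$. If $f_x$ is bounded, then $\vartheta_\delta(x)$ is defined for a.e. $\delta$ and*
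$$\int_0^1\vartheta_{rs}(x)\,s^{d-1}ds=h_\eta*f_x(\log r).\tag{4.1}$$

*Proof.* There is no atom at $x$. By Fubini's theorem, first applied to $|\eta|$, the left-hand side equals
$$r^{-d}\int\!\!\int_{|x-y|/r}^\infty\eta(u)\frac{du}u\,d\mu(y)=\int_0^\infty\eta(u)u^dD(x,ru)\frac{du}u.$$
Set $u=e^{-t}$. ∎

The next lemma is a classical form of the uncertainty principle, of which [12] contains much finer versions.

**Lemma 2.** *Let $h\in L^1(\mathbb R)\setminus\{0\}$ and $F\in L^\infty(\mathbb R)$ satisfy $h*F=0$. If $|F(t)|\le Ce^{-\varepsilon|t|}$ on a half-line, for some $\varepsilon>0$, then $F=0$ a.e.*

*Proof.* By reflection, we may assume that the decay holds at $+\infty$. Choose a non-degenerate interval $I$ and $w$ as in (E). Every Schwartz function $\varphi$ with $\operatorname{supp}\hat\varphi\subset I$ satisfies $\varphi*F=\varphi*w*h*F=0$. Thus the distribution $\hat F$ vanishes in the interior of $I$.

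Let $\chi\neq0$ be a Schwartz function with $\hat\chi$ supported sufficiently close to $0$. Then $\widehat{\chi F}$ vanishes on an interval. The function $\zeta\mapsto\int\chi(t)F(t)e^{-i\zeta t}dt$ is holomorphic for $0<\operatorname{Im}\zeta<\varepsilon$ and continuous up to the real axis. By Schwarz reflection it is identically zero, so $\chi F=0$ a.e. Since $\chi$ is real analytic, $F=0$ a.e. ∎

**Lemma 3.** *Assume that $\lambda_j\to\lambda$ weak-\* and $y_j\to y$.*

*(a) If $f^{\lambda_j}_{y_j}\le K$ for all $j$, then $f^\lambda_y\le K$, and $h*f^{\lambda_j}_{y_j}\to h*f^\lambda_y$ pointwise for every $h\in L^1$.*

*(b) If $\eta$ is regular and $\lambda_j(B(0,R))\le CR^d$ for all $j$ and $R\ge1$, then $T_\eta\lambda_j(y_j,r)\to T_\eta\lambda(y,r)$.*

*(c) If $\lambda_j=c_j\mu_{x,r_j}$ with $r_j\to0$, and $x$ is a $\mu$-density point of a Borel set $E$, then every point of $\operatorname{supp}\lambda$ is a limit of points of $(E-x)/r_j$.*

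*Proof.* In (a), the profiles converge outside a countable set and are left continuous, and dominated convergence applies. In (b), the region outside $B(0,R)$ contributes $O(R^{d-p})$ uniformly in $j$. In (c), the complement of $(E-x)/r_j$ has $\lambda_j$-measure tending to $0$ in every bounded set, whereas $\liminf\lambda_j(B)>0$ for every ball $B$ centred on $\operatorname{supp}\lambda$. ∎

## 5. Rigidity of blow-ups

In this section $\lambda\neq0$ is a Radon measure with support $Z$ and $\lambda(B(0,R))\le CR^d$ for $R\ge1$. We introduce
$$u_r(x)=\int e^{-|x-y|^2/r^2}d\lambda(y),\qquad v_r(x)=r\partial_ru_r(x).$$
These functions are real analytic in $x$. Differentiating under the integral gives, for $x$ in a bounded set,
$$|\nabla^ju_r(x)|+|\nabla^jv_r(x)|\le C_j\,r^{d-j}\qquad(r\ge1,\ j\geq 0).\tag{5.1}$$

**Proposition 1.** *Assume that, for some fixed $q$, each $u_r$ coincides on $Z$ with a polynomial of degree at most $q$. Then there are $x\in Z$, an analytic submanifold $M\ni x$ of some dimension $k$, and a polynomial $Q$ with $Q(x)>0$, such that $\lambda=Q\,\mathcal H^k_{|M}$ near $x$. In particular,*
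$$\lambda(B(x,r))=Q(x)\omega_kr^k+O(r^{k+1})\qquad(r\to0).\tag{5.2}$$

*Proof.* Consider the pairs $(U,M)$ where $U$ is open, $M$ is a connected analytic submanifold closed in $U$, and $\emptyset\ne Z\cap U\subset M$. One such pair is $(\mathbb R^n,\mathbb R^n)$. Choose a pair with $k=\dim M$ minimal.

*Step 1: an analytic function $g$ on $M$ that vanishes on $Z\cap U$ is identically zero.* This is clear if $k=0$. Otherwise suppose $g\not\equiv0$, and choose $z\in Z\cap U$ where its order of vanishing $j\ge1$ is smallest. In a chart around $z$, all derivatives of order $j-1$ vanish on $Z$, and one of them has non-zero gradient at $z$. Near $z$, its zero set is an analytic manifold of dimension $k-1$ containing $Z$. This contradicts minimality.

Consequently each $u_r$ coincides on all of $M$ with a polynomial of degree at most $q$.

*Step 2: we let $r\to0$.* For $\chi\in C_c(U)$,
$$(\pi r^2)^{-k/2}\int_M\chi u_r\,d\mathcal H^k=\int\chi_r\,d\lambda,\qquad\chi_r(y)=(\pi r^2)^{-k/2}\int_M\chi(z)e^{-|z-y|^2/r^2}d\mathcal H^k(z).$$
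We have $\chi_r\to\chi\mathbf 1_M$ pointwise, and $|\chi_r(y)|\le Ce^{-|y|^2/4}$ for $r\le1$. Hence $(\pi r^2)^{-k/2}u_r\mathcal H^k_{|M}\to\lambda$ weak-\* in $U$.

These measures lie in the space $\{Q\mathcal H^k_{|M}:\deg Q\le q\}$, which is finite dimensional and therefore closed. So $\lambda=Q\mathcal H^k_{|M}$ in $U$. Since $\lambda(U)>0$, the polynomial $Q$ is positive at some $x\in M$. ∎

**Proposition 2.** *Let $h\in L^1(\mathbb R,\mathbb C)\setminus\{0\}$. Assume that, for every $x\in Z$, $f^\lambda_x$ is bounded and $h*f^\lambda_x=0$. Then $d$ is an integer, $\int h=0$, and there is $c>0$ such that*
$$\lambda(B(x,r))=cr^d\qquad\text{for all }x\in Z,\ r>0.$$

*Proof.* *Step 1: the profile does not depend on the point.* From $u_r(x)=\int_0^\infty2se^{-s^2}\lambda(B(x,rs))\,ds$ we get
$$r^{-d}u_r(x)=g*f^\lambda_x(\log r),\qquad g(t)=2e^{-(d+2)t}\exp(-e^{-2t})\in L^1(\mathbb R).$$
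For $x,y\in Z$, the continuous function $F=g*(f^\lambda_x-f^\lambda_y)$ is bounded and satisfies $h*F=0$. By (5.1) with $j=1$, $F(t)=O(e^{-t})$ at $+\infty$. Lemma 2 gives $F=0$.

Thus every $u_r$ is constant on $Z$. By uniqueness of the Laplace transform, $f^\lambda_x=f$ does not depend on $x\in Z$.

*Step 2: the profile is constant.* Apply Proposition 1 with $q=0$. Since $f$ is bounded, (5.2) forces $k\ge d$. Let $c=Q(x)\omega_k$ if $k=d$, and $c=0$ if $k>d$. In both cases $f-c$ decays exponentially at $-\infty$.

Letting $t\to-\infty$ in $h*f(t)=0$ gives $c\int h=0$, so that $h*(f-c)=0$. Lemma 2 and left continuity give $f\equiv c$. As $f>0$, we conclude that $c>0$, $k=d$ and $\int h=0$. ∎

When there is no density bound at small scales, comparing two points does not give enough decay. We use differences of higher order instead.

**Proposition 3.** *Let $\eta$ be a regular kernel. If $T_\eta\lambda(x,r)=0$ for all $x\in Z$ and $r>0$, then $m_k=0$ for some integer $0\le k\le d$.*

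*Proof.* *Step 1: exchange of kernels.* Let $\psi(s)=\eta(s)-\eta(2s)$ and $\gamma(s)=2s^2e^{-s^2}$. Then $T_\psi\lambda=0$ on $Z\times(0,\infty)$, and $v_r=T_\gamma\lambda(\cdot,r)$. Moreover $|\psi(s)|\le C\min(s^a,s^{-p})$, and $\psi\not\equiv0$ because $\eta\not\equiv0$ tends to $0$ at infinity.

For $\rho>0$, the substitution $s\mapsto\rho r/s$ gives
$$\int_0^\infty\gamma(\rho/s)\psi(s/r)\frac{ds}s=\int_0^\infty\psi(\rho/s)\gamma(s/r)\frac{ds}s,$$
and both sides vanish for $\rho=0$. Take $\rho=|x-y|$ and integrate in $d\lambda(y)$. Fubini's theorem applies because $v_s(x)\le C_x(1+s)^d$. We obtain
$$\int_0^\infty v_s(x)\,\psi(s/r)\frac{ds}s=0\qquad(x\in Z,\ r>0).\tag{5.3}$$

*Step 2: $u_r$ is polynomial on $Z$.* Let $q=\lceil d\rceil$. Choose points $x_1,\dots,x_J\in Z$ and a basis $Q_1,\dots,Q_J$ of the restrictions to $Z$ of polynomials of degree at most $q$, with $Q_i(x_j)=\delta_{ij}$. For fixed $x\in Z$, the functional
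$$\Lambda g=g(x)-\sum_iQ_i(x)g(x_i)$$
annihilates all polynomials of degree at most $q$.

Put $F(t)=\Lambda u_{e^t}$, so that $F'(t)=\Lambda v_{e^t}$. Both functions are bounded for $t\le0$. By Taylor's formula and (5.1), both are $O(e^{(d-q-1)t})$ at $+\infty$. By (5.3), $h*F'=0$ for the non-zero integrable function $h(t)=\psi(e^{-t})$. Lemma 2 gives $F'=0$, and then $F=0$. Therefore $u_r=\sum_iu_r(x_i)Q_i$ on $Z$.

*Step 3: conclusion.* Let $x,k,M,Q$ be given by Proposition 1. If $k>d$, then $f^\lambda_x$ is bounded and decays exponentially at $-\infty$. Moreover $h_\eta*f^\lambda_x=0$ by (4.1). Lemma 2 then gives $f^\lambda_x=0$, which is impossible. Hence $k\le d$.

Apply Lemma 3(b) to the measures $r^{-k}(\lambda_{|B(x,1)})_{x,r}$, which converge to $Q(x)\mathcal H^k_{|T_xM}$. The part of $\lambda$ outside $B(x,1)$ contributes $O(r^p)$ to $T_\eta\lambda(x,r)$. Thus
$$0=\lim_{r\to0}r^{-k}T_\eta\lambda(x,r)=Q(x)\,\omega_km_k.\qquad∎$$

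## 6. Pointwise convergence

**Proof of Theorem 1.** Since $\mu$ is finite, $f_x$ is bounded on $\mathbb R$ whenever $D^*(x)<\infty$. The implication (3) ⇒ (1) holds with any continuous compactly supported kernel, and (1) ⇒ (2) follows from (4.1). We prove (2) ⇒ (3).

*Step 1: reduction to countably many functions $h$.* For each non-degenerate compact interval $I\not\ni0$ with rational endpoints, fix a Schwartz function $\varphi_I\ne0$ with $\operatorname{supp}\hat\varphi_I\subset I$. Note that $\int\varphi_I=0$.

Assume (2) at $x$. Choose such an $I$ on which $\hat h$ does not vanish, and $w$ as in (E). Then $\varphi_I*f_x=(\varphi_I*w)*(h*f_x)$ tends to $0$ at $-\infty$. It therefore suffices to fix $\varphi=\varphi_I$ and to prove (3) at almost every point of the Borel set
$$G=\Big\{x:\ 0<D_*(x)\le D^*(x)<\infty,\ \lim_{t\to-\infty}\varphi*f_x(t)=0\Big\}.$$

*Step 2: the blow-ups are uniform.* For positive integers $K,i,l$, let
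$$E_{K,i,l}=\{z:\ f_z\le K\text{ on }\mathbb R,\ \ |\varphi*f_z|\le1/i\text{ on }(-\infty,-l]\}.$$
Almost every $x\in G$ is a $\mu$-density point of each of these sets that contains it. Fix such an $x$ and a sequence $r_j\to0$. Along a subsequence, $\lambda_j=r_j^{-d}\mu_{x,r_j}$ converges to a measure $\lambda$ with $\lambda(B(0,R))\le CR^d$. Since $D_*(x)>0$, we have $0\in\operatorname{supp}\lambda$.

Let $y\in\operatorname{supp}\lambda$ and $i\ge1$, and choose $K,l$ with $x\in E_{K,i,l}$. By Lemma 3(c), there are $z_j\in E_{K,i,l}$ with $y_j=(z_j-x)/r_j\to y$. Since $f^{\lambda_j}_{y_j}(t)=f_{z_j}(t+\log r_j)$, Lemma 3(a) gives $f^\lambda_y\le K$ and $|\varphi*f^\lambda_y|\le1/i$.

As $i$ is arbitrary, Proposition 2 applies. So $d$ is an integer and $\lambda(B(0,s))=cs^d$ for all $s$. Both $D(x,r_j)$ and $D(x,2r_j)$ thus tend to $c$. The initial sequence was arbitrary, hence $D(x,r)-D(x,2r)\to0$.

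*Step 3: conclusion.* At a density point $x\in G$ of $G$, we have $\mu(B(x,r)\setminus G)=o(r^d)$. Therefore $\mu_{|G}$ satisfies the assumptions of (B) and is rectifiable. By (A) and the same observation, almost every point of $G$ lies in $\mathcal R(\mu)$. ∎

**Proof of Theorem 2.** If $x\in\mathcal R(\mu)$, Lemma 3(b) gives $\vartheta_\delta(x)\to\theta\omega_dm_d\neq0$. For the converse, by Theorem 1, it is enough to establish the two density bounds at almost every point where $\vartheta_\delta(x)\to\ell\in\mathbb R\setminus\{0\}$.

*Step 1: $D^*(x)<\infty$.* Almost every such $x$ is a density point of
$$E=\{z:|\vartheta_\delta(z)|\le K\text{ for all }\delta\le1\}$$
for some integer $K$. Suppose that $D^*(x)=\infty$. Choose $r_j\ge1/j$ with $2D(x,r_j)\ge\sup_{r\ge1/j}D(x,r)$. Then $D(x,r_j)\to\infty$ and $r_j\to0$. The measures $\lambda_j=\mu_{x,r_j}/\mu(B(x,r_j))$ satisfy
$$\lambda_j(B(0,1))=1,\qquad\lambda_j(B(0,R))\le2R^d\quad(R\ge1),$$
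so a subsequence converges to some $\lambda\neq0$. For $y_j\in(E-x)/r_j$, fixed $r$ and large $j$,
$$|T_\eta\lambda_j(y_j,r)|\le\frac{Kr^d}{D(x,r_j)}\longrightarrow0.$$
By Lemma 3(b) and (c), $T_\eta\lambda$ vanishes on $\operatorname{supp}\lambda\times(0,\infty)$. Proposition 3 contradicts (P).

*Step 2: $D_*(x)>0$.* Now $f_x$ is bounded, and $h_\eta*f_x\to\ell/d$ at $-\infty$ by (4.1). Suppose that $f_x(t_j)\to0$ with $t_j\to-\infty$. For $s\ge0$ we then have $f_x(t_j-s)\le e^{ds}f_x(t_j)\to0$. Evaluating the convolution at $t_j-A$ yields
$$|\ell|/d\le\|f_x\|_\infty\int_{-\infty}^{-A}|h_\eta|,$$
which is false for large $A$.

*Step 3: necessity of (P) for integer $d$.* If $m_d=0$, the limit vanishes at the interior points of a flat $d$-disc. If $m_d\ne0$ and $m_k=0$ for some $k<d$, take subspaces $V\subset W$ of dimensions $k$ and $d$, and
$$\mu=\mathcal H^d_{|W\cap B(0,1)}+\mathcal H^k_{|V\cap B(0,1)}.$$
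At each $x\in V\cap B(0,1)$, the second term contributes $O(\delta^{p-d})$ to $\vartheta_\delta(x)$, so that $\vartheta_\delta(x)\to\omega_dm_d\neq0$. These points form a set of positive measure on which $D^*=\infty$. ∎

## 7. Uniform rectifiability

We follow the compactness scheme of [5], with Proposition 2 as the new ingredient. For a $d$-Ahlfors regular measure $\mu$ and $A>1$, let
$$H(x,r)=h_\eta*f_x(\log r),\qquad I_A(x,r)=\frac1{r^d}\int_{r/A}^{Ar}\int_{B(x,Ar)}H(y,s)^2\,d\mu(y)\frac{ds}s.$$

**Lemma 4.** *For every $\varepsilon>0$ there is $A=A(\varepsilon,n,d,C_0,\eta)$ with the following property. If $x\in S$, $Ar<\operatorname{diam}S$ and $I_A(x,r)\le1/A$, then $d$ is an integer, $m_d=0$ and $(x,r)$ is $\varepsilon$-good.*

*Proof.* Otherwise, after rescaling, there are counterexamples $\lambda_j$ with $x=0$, $r=1$ and $A=j$. A subsequence converges to a measure $\lambda\ne0$ satisfying the Ahlfors bounds at all radii. Limits of points of $\operatorname{supp}\lambda_j$ belong to $\operatorname{supp}\lambda$.

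By Chebyshev's inequality, the points $y\in B(0,j)$ where $\int_{1/j}^jH^{\lambda_j}(y,s)^2\frac{ds}s>j^{-1/2}$ have $\lambda_j$-measure at most $j^{-1/2}$. So every $y\in\operatorname{supp}\lambda$ is a limit of points $y_j\in\operatorname{supp}\lambda_j$ at which this integral tends to $0$. Lemma 3(a), Fatou's lemma and continuity give $h_\eta*f^\lambda_y=0$.

By Proposition 2, $d$ is an integer, $m_d=0$, and $\lambda(B(y,s))=cs^d$ on $\operatorname{supp}\lambda$ with $c\in[1/C_0,C_0]$. It follows that $\lambda_j(B(y_j,s_j))-cs_j^d\to0$ whenever $y_j\in\operatorname{supp}\lambda_j\cap B(0,1)$ and $s_j\in(0,1]$ converge. Hence $(0,1)$ is $\varepsilon$-good for large $j$, a contradiction. ∎

**Proof of Theorem 3.** *Step 1: the square function estimate implies uniform rectifiability.* By (4.1) and the Cauchy–Schwarz inequality, $H^2$ is Carleson. Fix $\varepsilon$, and take $A$ from Lemma 4. For $z\in S$ and $R<\operatorname{diam}S$, Fubini's theorem gives
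$$\int_0^{R/A}\!\int_{B(z,R)}I_A\,d\mu\frac{dr}r\le2C_0A^d\log A\int_0^R\!\int_{B(z,2R)}H^2\,d\mu\frac{ds}s\le C_AR^d.$$
So the pairs in $B(z,R)\times(0,R/A)$ with $I_A>1/A$ have $d\mu\,dr/r$-measure at most $AC_AR^d$. In particular some pair satisfies $I_A\le1/A$, whence $d$ is an integer and $m_d=0$. The radii in $[R/A,R]$ contribute at most $C_0R^d\log A$. The pairs that are not $\varepsilon$-good therefore satisfy the Carleson condition, and (C) applies.

*Step 2: the converse.* This is the usual argument with $\alpha$-numbers, as in [5, 16]. For $x\in S$, consider
$$b(x,s)=\frac{\int(s-|y-x|)_+\,(y-x)\,d\mu(y)}{\int(s-|y-x|)_+\,d\mu(y)},\qquad|b(x,s)|\le s.$$
Let $r<\operatorname{diam}S$. Suppose first that $\alpha(x,r)$ is smaller than a constant depending on $d$ and $C_0$, and take an almost minimising pair $(c,L)$. Testing with $(s-|y-x|)_+$ for $s=r/2$ and $s=r$ shows that $L$ meets $B(x,r/2)$ and that $c\le C$.

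Let $x'$ be the projection of $x$ onto $L$. By symmetry, $\int_L(s-|y-x|)_+(y-x')\,d\mathcal H^d(y)=0$. Hence
$$|b(x,s)-(x'-x)|\le Cr\,\alpha(x,r)\qquad\text{for }s\in\{r/2,r\}.$$
Thus $|b(x,r)-b(x,r/2)|\le Cr\,\alpha(x,r)$, an inequality that is trivial when $\alpha(x,r)$ is not small. Summing over dyadic radii gives
$$|x-x'|\le Cr\sum_{j\ge0}2^{-j}\alpha(x,2^{-j}r).$$
Since $\eta$ is Lipschitz and $\int_L\eta(|y-x'|/r)\,d\mathcal H^d(y)=\omega_dm_dr^d=0$,
$$|\vartheta_r(x)|\le C\alpha(x,r)+C\frac{|x-x'|}r\le C\sum_{j\ge0}2^{-j}\alpha(x,2^{-j}r).$$
The resulting bound is again trivial when $\alpha(x,r)$ is not small. We conclude by the Cauchy–Schwarz inequality and (D). ∎

## 8. Density and tangent plane estimators

We return to the statistical framework of [1]. Let $\eta,\phi\ge0$ be non-zero Lipschitz profiles supported in $[0,1]$. Let $\mu_N$ be the empirical measure of $N$ independent samples from a probability measure $\mu$. With positive normalising constants $c_\eta,\sigma_\phi$, put
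$$\theta_{\delta,N}(x)=\frac{T_\eta\mu_N(x,\delta)}{c_\eta\delta^d},\qquad\Sigma_r(x,\mu)=\frac1{\sigma_\phi r^d}\int\phi\Big(\frac{|y-x|}r\Big)\frac{y-x}r\otimes\frac{y-x}r\,d\mu(y).$$

**Corollary 1.** *Assume that $\mu$ has no atoms, and that $\delta_N\to0$, $N\delta_N^d\to\infty$ and $\delta_{N+1}/\delta_N\to1$. The following are equivalent:*

1. *$d$ is an integer and $\mu$ is $d$-rectifiable;*
2. *for $\mu$-a.e. $x$, there is $\theta(x)\in(0,\infty)$ with $\mathbb E|\theta_{\delta_N,N}(x)-\theta(x)|\to0$;*
3. *for $\mu$-a.e. $x$, $\operatorname{tr}\Sigma_r(x,\mu)$ has a limit in $(0,\infty)$ as $r\to0$.*

*Proof.* That (1) implies (2) and (3) is the known direction [1, 4]. It follows from (A) and the bound $\operatorname{Var}\theta_{\delta,N}(x)\le CD(x,\delta)/(N\delta^d)$.

Assume (2). Taking expectations, $\vartheta_{\delta_N}(x)\to c_\eta\theta(x)$. The profile $\eta$ is bounded below by a positive constant on some interval, and $\delta_{N+1}/\delta_N\to1$. Hence, for some $\kappa>1$ and all small $r$,
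$$\mu\big(B(x,\kappa r)\setminus B(x,r)\big)\le Cr^d.$$
Summing over annuli gives $D^*(x)<\infty$, as $x$ is not an atom. Then $\vartheta_\delta(x)$ is a Lipschitz function of $\log\delta$, so the convergence extends to all $\delta\to0$. Finally, $\vartheta_\delta(x)\le\|\eta\|_\infty D(x,\delta)$ gives $D_*(x)>0$. Theorem 1 and (A) yield (1).

The same argument with the kernel $s^2\phi(s)$ shows that (3) implies (1). ∎

**Example 2.** The condition $\delta_{N+1}/\delta_N\to1$ cannot be removed. In the four-corner Cantor set, the squares of generation $j$ have diameter $\sqrt2\cdot4^{-j}$ and mutual distances at least $2\cdot4^{-j}$. If $\eta=1$ on $[0,3/4]$ and $\delta=2\cdot4^{-j}$, then $\vartheta_\delta=1/2$ on the whole set.

In non-integer dimension, for instance on the Koch snowflake, even convergence in measure is excluded.

**Corollary 2.** *Let $\eta$ be as in this section. If $\mu$ is a $d$-Ahlfors regular probability measure and $d$ is not an integer, then $\theta_\delta$ does not converge in $\mu$-measure as $\delta\to0$.*

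*Proof.* The functions $\vartheta_\delta$ are uniformly bounded on $S$, so convergence in measure would give $\|\vartheta_r-\vartheta_{2r}\|_{L^2(\mu)}\to0$. For the kernel $\eta(s)-2^{-d}\eta(s/2)$, identity (4.1) and Fubini's theorem would then give $\int I_A(x,r)\,d\mu(x)\to0$ as $r\to0$, for every $A$. But Lemma 4 provides an $A$ such that $I_A(x,r)>1/A$ for all $x\in S$ and all small $r$. ∎
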